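# SPARSE DRIFTS FOR ACCELERATING GAUSSIAN DIFFUSIONS

Claude

*Autonomous unpublished manuscript*

Let $\pi$ be the centered Gaussian distribution on $\mathbb R^m$ with inverse covariance $-D$. The linear drifts with equilibrium $\pi$ are $(D+SD)x$ with $S$ skew symmetric, and the best convergence exponent among them is $(1/m)\operatorname{tr}D$. We ask which entries of $S$ are needed. Suppose first that $D$ is diagonal. If its entries are monotone, a weighted "shift" drift produces every spectrum that any $S$ produces, and the nonnegative weights are unique when the entries are distinct. For entries in any order, a weighted "circulant" drift attains the optimum. The matrices $S$ supported on a graph approach the optimum for every diagonal $D$ if and only if the graph is connected and either has a perfect matching or is factor-critical. For every connected graph and every diagonal $D$ we find the best exponent in the limit of strong drift. For nondiagonal $D$ the same characterization holds if the pattern is imposed in coordinates in which $\pi$ is standard. In the original coordinates, the least number of edges that serves all $D$ is of order $m^2$.

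*AMS subject classifications.* Primary 60J60, 15A29; secondary 05C70, 65C05.

*Key words and phrases.* Nonreversible diffusion, convergence rate, sparse drift, Schwarz matrix, majorization, matching.

**1. Introduction.** A diffusion used for sampling can be accelerated by adding a drift that circulates along the level sets of the target density. Such a drift couples the coordinates in pairs, and each coupled pair adds to the cost of evaluating it. It is natural to ask which pairs have to be coupled. We study this question in the Gaussian case, where the unrestricted optimum is known.

Hwang, Hwang-Ma and Sheu (1993) found the optimal rate for linear drifts. Drifts attaining it were constructed by Lelièvre, Nier and Pavliotis (2013) and by Wu, Hwang and Chu (2014). Guillin and Monmarché (2016) and Arnold and Signorello (2022) optimized the noise as well. The same matrix problem appears as stabilization by rotation in Crauel, Damm and Ilchmann (2007) and, for Hamiltonian perturbations, in Damm and Faßbender (2020). These constructions do not prescribe which entries of the perturbation vanish.

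Zero patterns have been studied in neighboring problems. See Belabbas (2013) for stable matrices in which all permitted entries are free, and Hassani Monfared and Mallik (2016) and Fallat and Parenteau (2026) for the role of matchings when the diagonal is zero. In our problem the symmetric part is given, and the closest results we know are classical. Fan (1950) showed that the eigenvalues of the Hermitian part of a matrix majorize the real parts of its eigenvalues. Amir-Moéz and Horn (1958) and Mirsky (1958) proved the converse for unrestricted complex matrices. Wall (1945) and Schwarz (1956) realized every stable polynomial by a tridiagonal matrix with a single nonzero diagonal entry; see Tyaglov (2012) for an account.

Let $m\ge2$, let $D$ be real, symmetric and strictly negative-definite, and let $\pi$ have density proportional to $\exp\frac12\langle Dx,x\rangle$. By Theorem 3.1 of Hwang, Hwang-Ma and Sheu (1993), the process

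$$dX(t)=BX(t)\,dt+\sqrt2\,dW(t)$$

has equilibrium $\pi$ exactly when $B=D+SD$ with $S$ real and skew symmetric. Write $\lambda_M(B)$ for the largest real part of an eigenvalue of $B$. The covariance converges with exponent $2\lambda_M(B)$, and we adopt their criterion of making $\lambda_M(B)$ small. Since $\operatorname{tr}B=\operatorname{tr}D$,

$$\lambda_M(B)\ge\tau:=\frac1m\operatorname{tr}D .$$

That paper proposes two sparse choices of $S$. We give them weights $s_k\ge0$. A *weighted shift* has

$$S_{k+1,k}=-S_{k,k+1}=s_k,\qquad 1\le k<m,$$

and no other nonzero entries. For $m\ge 3$, a *weighted circulant* also has $S_{1m}=-S_{m1}=s_m$. With unit weights these drifts were shown there to give some improvement, under suitable conditions, while $\tau$ was approached by a different construction.

Section 2 collects preliminary facts. In Section 3 we show that, in an eigenbasis of $D$ ordered by eigenvalue, the weighted shifts produce all possible spectra of $B$. When the eigenvalues of $D$ are distinct, each spectrum is produced exactly once. This extends both the theorem of Wall and Schwarz and, for real matrices, the converse of Fan's inequality. We deduce that a weighted circulant attains $\tau$ for every diagonal $D$.

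In Section 4 the pattern is an arbitrary graph. A graph either approaches $\tau$ for every diagonal $D$, or gives no improvement at all for some nonscalar diagonal $D$. Connectedness and a matching condition decide which case occurs. The same graphs work for general $D$ after a change of coordinates that makes $\pi$ standard. For diagonal $D$ we also compute the best rate on any connected graph in the limit of strong drift.

Section 5 shows that the change of coordinates cannot be dropped. A pattern for $S$ that serves every $D$ has more than $m^2/8$ edges, and about $m^2/4$ suffice. A particular $D$ may need far fewer, as the lattice Laplacian shows.

All our results concern the exponent, and we do not estimate the factor in front of the exponential. Two questions are left open. One is whether the infimum in Theorem 4.1 is attained without the genericity assumption made there. The other is the best rate at finite strength on a general graph.

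**2. Preliminary results.** A prime denotes the transpose, and skew symmetric matrices are real. Choose any $P$ with $PP'=-D^{-1}$, so that $\pi$ is standard in the coordinates $P^{-1}x$. Then

$$P^{-1}(D+SD)P=A+K,\qquad A=-(P'P)^{-1},\quad S=-PKP'. \tag{2.1}$$

Here $A$ is symmetric and similar to $D$, and $K$ ranges over all skew symmetric matrices. One may take for $P$ the inverse of the Cholesky factor of $-D$, which requires no eigenvectors.

If $D=\operatorname{diag}(d_1,\dots,d_m)$, we take $P=(-D)^{-1/2}$. Then $A=D$ and $K_{jk}=-\sqrt{d_jd_k}\,S_{jk}$, so $S$ and $K$ have the same pattern. Adding a multiple of $I$ to $A$ only translates the spectrum of $A+K$. We therefore allow any real symmetric $A$.

For a monic polynomial $p$ of degree $m$, let $\sigma_k(p)$ be the sum of the $k$ largest real parts of its roots. It is continuous in $p$. We need Fan's inequality together with its case of equality.

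LEMMA 2.1. *Let $A=\operatorname{diag}(d)$ with $d_1\ge\dots\ge d_m$, let $K$ be skew symmetric, and let $p$ be the characteristic polynomial of $A+K$. Then $\sigma_k(p)\le d_1+\dots+d_k$. If equality holds for some $k<m$, then $A+K$ has a $k$-dimensional invariant subspace $V\subset\mathbb C^m$ such that $e_j\in V$ when $d_j>d_k$ and $e_j\perp V$ when $d_j<d_k$. If also $d_k>d_{k+1}$, then $K_{jl}=0$ for $j\le k<l$.*

PROOF. The Schur form gives an invariant subspace $V$ belonging to the $k$ eigenvalues with largest real parts. Let $\Pi$ be the orthogonal projection onto $V$. Then $\sigma_k(p)=\operatorname{Re}\operatorname{tr}\Pi(A+K)=\sum d_j\Pi_{jj}$, where $0\le\Pi_{jj}\le1$ and $\sum\Pi_{jj}=k$. Hence

$$\sum_{j\le k}d_j-\sigma_k(p)=\sum_{j\le k}(d_j-d_k)(1-\Pi_{jj})+\sum_{j>k}(d_k-d_j)\Pi_{jj}.$$

All terms on the right are nonnegative, which gives the first two assertions. If equality holds and $d_k>d_{k+1}$, then $V=\operatorname{span}\{e_1,\dots,e_k\}$. Its invariance and the skew symmetry of $K$ give the last assertion. □

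For a graph $G$ on $\{1,\dots,m\}$, let $\mathcal K(G)$ consist of the skew symmetric $K$ with $K_{jk}=0$ unless $jk$ is an edge. Put

$$\Lambda(G,A)=\inf_{K\in\mathcal K(G)}\lambda_M(A+K),\qquad \Lambda_\infty(G,A)=\inf_{K\in\mathcal K(G)}\lim_{\alpha\to\infty}\lambda_M(A+\alpha K).$$

The limit exists by first-order perturbation theory [Kato (1976), Chapter II, Section 2.3]. Indeed, the eigenvalues of $K+\beta A$ near an eigenvalue $i\mu$ of $K$ are $i\mu+\beta\xi+o(\beta)$, where $\xi$ runs through the eigenvalues of the compression of $A$ to that eigenspace. The real parts of the eigenvalues of $A+\alpha K$ thus tend to these $m$ numbers $\xi$, and

$$\lim_{\alpha\to\infty}\lambda_M(A+\alpha K)=\max\{\langle Aw,w\rangle:\ w\in\mathbb C^m\text{ a unit eigenvector of }K\}. \tag{2.2}$$

In particular, $\Lambda_\infty(G,A)$ is Lipschitz in $A$. Clearly $(1/m)\operatorname{tr}A\le\Lambda\le\Lambda_\infty$.

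We also use the following form of Kato's reduction process.

LEMMA 2.2. *Let $H_0(p)$ and $H_1(p)$ be Hermitian and smooth in a parameter $p$, and suppose that the eigenvalues of $H_0(p)$ do not depend on $p$.*

(i) *For fixed $p$, every limit as $\varepsilon\to0$ of unit eigenvectors of $H_0+\varepsilon H_1$ lies in an eigenspace of $H_0$ and is an eigenvector of the compression of $H_1$ to that eigenspace.*

(ii) *Suppose that at $p_0$ each of these compressions has simple eigenvalues. Then $H_0+\varepsilon H_1$ has simple eigenvalues for $(p,\varepsilon)$ near $(p_0,0)$ with $\varepsilon\ne0$. Its eigenprojections extend smoothly to $\varepsilon=0$, where they are those of the compressions.*

PROOF. Let $\Pi$ be the eigenprojection of $H_0$ for an eigenvalue $\mu$. If $(H_0+\varepsilon H_1)w_\varepsilon=\mu_\varepsilon w_\varepsilon$ with $w_\varepsilon\to w$ and $\mu_\varepsilon\to\mu$, then $w=\Pi w$. Letting $\varepsilon\to0$ in $\Pi H_1w_\varepsilon=\varepsilon^{-1}(\mu_\varepsilon-\mu)\Pi w_\varepsilon$ gives (i).

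For (ii), the spectral projection $\Pi_\varepsilon$ for the eigenvalues near $\mu$ is smooth in $(p,\varepsilon)$. The matrix $\Pi_\varepsilon(H_0+\varepsilon H_1-\mu)\Pi_\varepsilon$ vanishes at $\varepsilon=0$, and its $\varepsilon$-derivative there is $\Pi H_1\Pi$. Its quotient by $\varepsilon$ is therefore smooth and, near $(p_0,0)$, has simple eigenvalues on the range of $\Pi_\varepsilon$. The corresponding eigenprojections are the required ones. □

For a set $U$ of vertices, let $\delta(U)$ be the least number of vertices of $U$ left uncovered by a matching of $G$. The next lemma is the Pfaffian argument of Tutte (1947).

LEMMA 2.3. *If $K\in\mathcal K(G)$, the null vectors of $K$ supported on $U$ form a space of dimension at least $\delta(U)$.*

PROOF. Let $U_0\subset U$ index a maximal independent set among the columns in $U$. The dimension in question is $|U|-|U_0|$. Extend $U_0$ to a set $U_1$ indexing a basis of the column space. By skew symmetry $U_1$ also indexes a basis of the row space, so the principal submatrix on $U_1$ is nonsingular. A nonzero term of its Pfaffian is a matching that covers $U_0$. □

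**3. The shift and circulant drifts.** For $d\in\mathbb R^m$ and $q\in[0,\infty)^{m-1}$, let $T$ be the tridiagonal matrix with

$$T_{kk}=d_k,\qquad T_{k,k+1}=-T_{k+1,k}=\sqrt{q_k},$$

and let $\chi_d(q)$ be its characteristic polynomial. By (2.1), the weighted shift for $D=\operatorname{diag}(d)$ gives a matrix $B$ similar to $T$, with $q_k=d_kd_{k+1}s_k^2$.

The three-term recursion for tridiagonal determinants shows that $\chi_d(q)$ is polynomial in $(d,q)$. It lies in the $(m-1)$-dimensional affine space $\mathcal P$ of real monic polynomials of degree $m$ whose roots have sum $m\tau=\sum d_k$. Since

$$\operatorname{tr}T^2=\sum d_k^2-2\sum q_k, \tag{3.1}$$

the map $\chi_d:[0,\infty)^{m-1}\to\mathcal P$ is proper. Define the open set

$$\Omega_d=\{p\in\mathcal P:\ \sigma_k(p)<d_1+\dots+d_k\text{ for }1\le k<m\},$$

and define $\overline\Omega_d$ by the corresponding weak inequalities. If $q_k=0$, then $k$ of the roots have sum $d_1+\dots+d_k$. So, for $d$ in any order,

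$$\chi_d(q)\notin\Omega_d\quad\text{if some }q_k=0. \tag{3.2}$$

If all $d_k$ are equal, the normal form of a skew symmetric matrix shows that tridiagonal matrices give all possible spectra. The following theorem treats the other cases.

THEOREM 3.1. *Let $d_1\ge\dots\ge d_m$ and $d_1>d_m$.*

(i) *The map $\chi_d$ is a diffeomorphism of $(0,\infty)^{m-1}$ onto $\Omega_d$.*

(ii) *It maps $[0,\infty)^{m-1}$ onto $\overline\Omega_d$, which is the set of characteristic polynomials of $\operatorname{diag}(d)+K$ over all skew symmetric $K$.*

(iii) *If the $d_k$ are distinct, $\chi_d$ is one-to-one on $[0,\infty)^{m-1}$. In this case the matrices $K\in\mathcal K(G)$ produce all of $\overline\Omega_d$ if and only if $G$ contains the path $1,2,\dots,m$.*

PROOF. Let all $q_k$ be positive. We first check that $\chi_d(q)\in\Omega_d$. Otherwise equality holds in Lemma 2.1 for some $k<m$. Since $d_1>d_k$ or $d_m<d_k$, either $e_1\in V$ or $e_m\in V^\perp$. But $e_1$ is a cyclic vector of $T$, and $e_m$ is a cyclic vector of $T'$, which leaves $V^\perp$ invariant. Both cases contradict $0<\dim V<m$.

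Next we show that the Jacobian does not vanish. By Newton's identities the power sums of the roots of orders $2,\dots,m$ are coordinates on $\mathcal P$. Put $w_k=\sqrt{q_k}$ and $J=\operatorname{diag}(1,-1,1,\dots)$. From $T'=JTJ$ we get

$$\frac{\partial}{\partial w_k}\frac{\operatorname{tr}T^{j+1}}{j+1}=(T^j)_{k+1,k}-(T^j)_{k,k+1}=-2(T^j)_{k,k+1}.$$

If the Jacobian vanishes, there is therefore a real polynomial $f$ of degree $l$, $1\le l<m$, such that $F=f(T)$ has $F_{k,k+1}=0$ for all $k$.

Let $Y$ be the strictly upper triangular part of $F$. It is supported on the positions $(j,k)$ with $k\ge j+2$. Since $T$ is tridiagonal and $F-Y$ is lower triangular, their commutator vanishes at these positions. Since $TF=FT$, so does $TY-YT$. Thus

$$0=\operatorname{tr}Y'(TY-YT)=\sum_{j<k}(d_j-d_k)F_{jk}^2. \tag{3.3}$$

The skew symmetric part of $T$ contributes nothing to the trace, because $YY'$ and $Y'Y$ are symmetric. Every term in (3.3) is nonnegative. Now $F_{j,j+l}$ is the leading coefficient of $f$ times $w_j\cdots w_{j+l-1}$, and so is not zero. Hence $d_j=d_{j+l}$ for all $j\le m-l$. By monotonicity $d$ is constant, a contradiction.

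In view of (3.1) and (3.2), $\chi_d:(0,\infty)^{m-1}\to\Omega_d$ is a proper local diffeomorphism. For $p\in\mathcal P$ and $0\le t\le1$, obtain $p_t$ by replacing each root $\lambda$ with $\tau+t(\lambda-\tau)$. Then

$$\sigma_k(p_t)=(1-t)k\tau+t\sigma_k(p),\qquad k\tau<d_1+\dots+d_k\quad(k<m). \tag{3.4}$$

So $\Omega_d$ is contractible. A proper local diffeomorphism into a connected manifold is a covering, and a connected covering of a simply connected space is one-to-one. This proves (i).

If $p\in\overline\Omega_d$, then $p_t\in\Omega_d$ for $t<1$ by (3.4). The image of the closed orthant is closed, so it contains $p$. Together with Lemma 2.1 this proves (ii).

Let the $d_k$ be distinct and $p=\chi_d(q)$. By Lemma 2.1, $q_k=0$ if and only if $\sigma_k(p)=d_1+\dots+d_k$. Thus $p$ determines how $T$ splits into irreducible blocks. The real parts of the eigenvalues of a block lie between its extreme diagonal entries, and these intervals are disjoint. So $p$ determines the characteristic polynomial of each block, and (i) then determines $q$.

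Finally, take $q$ with $q_k$ as its only nonzero entry. By Lemma 2.1, any $K$ producing $\chi_d(q)$ vanishes outside the positions $(k,k+1)$ and $(k+1,k)$. It is not zero, by (3.1). So every edge of the path is needed. □

In particular, for monotone $d$ a weighted shift attains $\tau$, and the imaginary parts of the eigenvalues may be any list symmetric about zero.

REMARK 3.1. For $d=(0,\dots,0,-b)$ with $b>0$, the set $\Omega_d$ consists of the stable polynomials with root sum $-b$, and (i) is the theorem of Wall and Schwarz. For $d=(N,0,\dots,0,c-N)$, any given real monic polynomial with root sum $c$ lies in $\Omega_d$ once $N$ is large. This recovers the theorem of Garnett and Shader (2012) that the antipodal tridiagonal sign pattern allows every spectrum. The idea of testing a Jacobian on the matrices commuting with $T$ is taken from their work.

We now drop the ordering. For $m=2$ the cycle below is a single edge.

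THEOREM 3.2. *For every diagonal $D$ there is a weighted circulant $S$, with at most $m-1$ nonzero weights, such that every eigenvalue of $D+SD$ equals $\tau$. The corresponding $K$ has the least Frobenius norm among all skew symmetric $K$ with $\lambda_M(D+K)=\tau$.*

PROOF. Pass to $D+K$ and subtract $\tau I$, so that $\sum d_k=0$. Rotate the labels to start just after a place where the partial sums $d_1+\dots+d_k$ are least. All partial sums are then nonnegative. Give weight zero to the edge $m1$ and to each edge $k,k+1$ at which the partial sum vanishes. Treating the blocks separately, and discarding those of size one, we may assume that the partial sums are positive for $1\le k<m$.

The vectors $d^t=(1-t)d+t(1,0,\dots,0,-1)$, $0\le t\le1$, have the same property, so $z^m\in\Omega_{d^t}$. Choose $R$ with $2R>\max_t|d^t|^2$. By (3.1) and (3.2), $\chi_{d^t}$ omits the value $z^m$ on the boundary of the simplex $\{q_k>0,\ \sum q_k<R\}$. Its Brouwer degree at $z^m$ is therefore independent of $t$. At $t=1$ the degree is $\pm1$ by Theorem 3.1(i). Hence $\chi_d(q)=z^m$ has a solution.

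If $K$ is any optimal matrix, the eigenvalues of $\operatorname{diag}(d)+K$ are purely imaginary. Thus

$$0\ge\operatorname{tr}(\operatorname{diag}(d)+K)^2=\sum_k d_k^2-\sum_{j,k}K_{jk}^2,$$

and our solution gives equality. □

Nilpotent tridiagonal matrices with positive $q$ also occur in Rietsch (2003), where $q$ is given and the diagonal is sought.

EXAMPLE. Hwang, Hwang-Ma and Sheu attain the optimum for $D=\operatorname{diag}(-1,-1,-4)$ by coupling all three pairs of coordinates. The shift with $s_1^2=1/3$ and $s_2^2=2/3$ has $q=(1/3,8/3)$, and its characteristic polynomial is $(z+2)^3$.

**4. The optimal rate on a graph.** The plan is to cover $G$ by stars and let them all rotate at the same high frequency. Weak couplings between the stars then equalize the rates. We begin with the problem that these couplings have to solve.

Call a real symmetric matrix *generic* if no nonempty proper subset of its diagonal entries has the same mean as the whole diagonal. Generic matrices are dense among those with a given trace. A zero of a smooth map into a vector space is *regular* if the differential there is onto. By the implicit function theorem, if $\Phi(p,\varepsilon)$ is smooth and $\Phi(\cdot,0)$ has a regular zero, so does $\Phi(\cdot,\varepsilon)$ for small $\varepsilon$.

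For a tree $\Gamma$ on $n$ vertices, let $\mathcal H(\Gamma)$ be the space of real symmetric matrices with arbitrary diagonal and with off-diagonal entries supported on $\Gamma$. If $H$ has simple eigenvalues and unit eigenvectors $h_1,\dots,h_n$, and $E$ is symmetric, put

$$R_E(H)=(h_1'Eh_1,\dots,h_n'Eh_n).$$

When $\operatorname{tr}E=0$, this is a smooth map into $\mathcal Z_n=\{r\in\mathbb R^n:\sum r_j=0\}$. The next proof adapts to a tree the familiar reduction of a traceless matrix to zero diagonal by plane rotations [Fillmore (1969)].

LEMMA 4.1. *If $E$ is generic and $\operatorname{tr}E=0$, then $R_E$ has a regular zero in $\mathcal H(\Gamma)$.*

PROOF. We use induction on $n$, the case $n=1$ being trivial. For $n\ge2$ the diagonal entries are nonzero and take both signs, so some edge $jk$ has $E_{jj}>0>E_{kk}$. Put

$$g=\cos\theta\,e_j+\sin\theta\,e_k,\qquad f=-\sin\theta\,e_j+\cos\theta\,e_k.$$

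The form $E$ is indefinite on this plane, so $g'Eg$ has a simple zero $\theta_0\in(0,\pi/2)$.

Let $\tilde E(\theta)$ be the compression of $E$ to $g^\perp$, written in the basis consisting of $f$ and the $e_l$, $l\ne j,k$. Let $\tilde\Gamma$ be $\Gamma$ with the edge $jk$ contracted to a vertex, also called $f$. At $\theta_0$ we have $f'Ef=E_{jj}+E_{kk}$. Hence $\tilde E(\theta_0)$ is generic and traceless, and $R_{\tilde E(\theta_0)}$ has a regular zero $\tilde H_0\in\mathcal H(\tilde\Gamma)$.

Every $\tilde H\in\mathcal H(\tilde\Gamma)$ is the compression to $g^\perp$ of a matrix $Y(\theta,\tilde H)\in\mathcal H(\Gamma)$ that is smooth in its arguments. To define $Y$, keep the entries not involving $j,k$, and use $\tilde H_{ff}\,ff'$ on the block $\{j,k\}$. For $l\ne j,k$, set $Y_{jl}=-\tilde H_{fl}/\sin\theta$ if $l$ is adjacent to $j$, and $Y_{kl}=\tilde H_{fl}/\cos\theta$ if $l$ is adjacent to $k$. In a tree no $l$ is adjacent to both.

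By Lemma 2.2(ii), $R_E(gg'+\varepsilon Y)$ extends smoothly to $\varepsilon=0$, where it equals

$$\big(g'Eg,\ R_{\tilde E(\theta)}(\tilde H)\big).$$

This vanishes at $(\theta_0,\tilde H_0)$. The derivatives in $\tilde H$ span $\{0\}\times\mathcal Z_{n-1}$, and the derivative in $\theta$ has nonzero first component. So the zero is regular and persists for small $\varepsilon\ne0$. By the chain rule, the resulting matrix $gg'+\varepsilon Y\in\mathcal H(\Gamma)$ is a regular zero of $R_E$. □

Now let $G$ be connected. A *star cover* consists of $n$ vertex-disjoint stars in $G$, each with at least one edge, that cover all vertices. Star $j$ comes with a center $c_j$ and a real unit vector $u_j$ supported on its other vertices. Let $\mathcal N$ be the orthogonal complement of all the $e_{c_j}$ and $u_j$, and let $A_{\mathcal N}$ be the compression of $A$ to $\mathcal N$.

Suppose for the moment that each $u_j$ is nonzero at all these vertices. Add $n-1$ edges of $G$ to the stars to form a spanning tree, and color it properly in white and black. Contracting the stars gives a tree $\Gamma$. Of the vectors $e_{c_j}$ and $u_j$, one is supported on white vertices and the other on black vertices. Call them $x_j$ and $y_j$, respectively, and put

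$$K_0=\sum_j(y_jx_j'-x_jy_j'),\qquad z_j=(x_j-iy_j)/\sqrt2 .$$

Then $K_0\in\mathcal K(G)$, $K_0z_j=iz_j$, $K_0\bar z_j=-i\bar z_j$ and $\ker K_0=\mathcal N$. For $H\in\mathcal H(\Gamma)$ define $K_1\in\mathcal K(G)$ by

$$K_1=\sum_jH_{jj}(y_jx_j'-x_jy_j')+\sum\frac{2H_{jk}}{y_j(b)\,x_k(w)}(e_be_w'-e_we_b').$$

The second sum runs over the added edges, with black end $b$ in star $j$ and white end $w$ in star $k$. The matrix $K_1$ links only opposite colors, and at most one added edge joins two given stars. Hence

$$z_j^*K_1z_k=\tfrac i2\,(y_j'K_1x_k+y_k'K_1x_j)=iH_{jk}. \tag{4.1}$$

Moreover, if $h$ is real and $z=\sum h_jz_j$, then

$$z^*Az=h'Eh,\qquad E_{jk}=\tfrac12(x_j'Ax_k+y_j'Ay_k), \tag{4.2}$$

and $2\operatorname{tr}E=\operatorname{tr}A-\operatorname{tr}A_{\mathcal N}$.

LEMMA 4.2. *For every star cover of a connected graph $G$ and every symmetric $A$,*

$$\Lambda_\infty(G,A)\le\max\Big\{\lambda_M(A_{\mathcal N}),\ \frac{\operatorname{tr}A-\operatorname{tr}A_{\mathcal N}}{2n}\Big\},$$

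*where the first term is omitted if $\mathcal N=\{0\}$.*

PROOF. The right side is continuous in the $u_j$, so we may use the preceding construction. Given $\eta>0$, apply Lemma 4.1 to a generic traceless matrix within $\eta$ of $E-(\operatorname{tr}E/n)I$. This gives $H$ with simple eigenvalues whose unit eigenvectors $h$ satisfy $h'Eh\le\operatorname{tr}E/n+\eta$.

Apply Lemma 2.2(i) to $-iK_0$ and $-iK_1$. By (4.1), every limit of unit eigenvectors of $K_0+\varepsilon K_1$ either lies in the complexification of $\mathcal N$, or is a multiple of $\sum h_jz_j$ or of its conjugate for such an $h$. Use (2.2) and (4.2), and let $\varepsilon\to0$ and then $\eta\to0$. □

Our star covers come from the following operation. Let $v_0c_1v_1\cdots c_kv_k$ be a path with $A_{v_0v_0}>r\ge A_{v_kv_k}$, and choose $l$ with $A_{v_{l-1}v_{l-1}}>r\ge A_{v_lv_l}$. Cover the path by $k$ stars, namely the edges $v_{j-1}c_j$ for $j<l$, the edges $c_jv_j$ for $j>l$, and the star $v_{l-1}c_lv_l$. For the last of these put

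$$u=-\sin\theta\,e_{v_{l-1}}+\cos\theta\,e_{v_l},\qquad \nu=\cos\theta\,e_{v_{l-1}}+\sin\theta\,e_{v_l}. \tag{4.3}$$

The path contributes the single vector $\nu$ to $\mathcal N$, and some $\theta_0\in(0,\pi/2]$ gives $\nu'A\nu=r$. We call this *splitting the path at level $r$*.

A graph is *factor-critical* if the deletion of any one vertex leaves a graph with a perfect matching.

THEOREM 4.1. *The following are equivalent.*

(i) *$G$ is connected, and it has a perfect matching or is factor-critical.*

(ii) *$\Lambda(G,A)=\Lambda_\infty(G,A)=(1/m)\operatorname{tr}A$ for every symmetric $A$.*

(iii) *$\Lambda(G,D)<\lambda_M(D)$ for every negative-definite diagonal $D$ that is not a multiple of $I$.*

*When they hold, the infimum $\Lambda(G,A)$ is attained for every generic $A$.*

PROOF. Clearly (ii) implies (iii). Suppose that (i) fails. If $G$ is disconnected, let $d_v=-1$ on one component and $d_v=-2$ elsewhere. Every $D+K$ then has an eigenvalue with real part $-1$. If the matching condition fails, there is a vertex $v$ such that no matching covers all the others. Let $d_v=-2$ and let the other entries be $-1$. By Lemma 2.3 every $K\in\mathcal K(G)$ has a null vector vanishing at $v$, so $-1$ is an eigenvalue of $D+K$. In both cases (iii) fails.

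Assume (i). Since $\Lambda_\infty$ is continuous, it is enough to treat a generic $A$ with trace zero. If $m$ is even, use a perfect matching as the star cover, so that $\mathcal N=\{0\}$.

If $m$ is odd, choose $v,w$ with $A_{vv}>0>A_{ww}$, and perfect matchings $M_v$ of $G-v$ and $M_w$ of $G-w$. Their symmetric difference contains a path of even length from $v$ to $w$. Split it at level $0$, and cover the other vertices by edges of $M_v$. Then $A_{\mathcal N}=0$. No diagonal entry of $A$ vanishes, so $\theta_0$ lies in $(0,\pi/2)$ and is a simple zero of $\nu'A\nu$. For either parity, Lemma 4.2 gives (ii).

We turn to attainment. We write the argument for odd $m$; for even $m$, omit $\theta$ and $r_0$. If $K$ has simple eigenvalues, let $\Psi(K)=(r_0,r_1,\dots,r_n)$ list the values of $\langle Aw,w\rangle$ on its unit null vector and on its $n$ conjugate pairs of unit eigenvectors. This is a smooth map into

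$$\mathcal Z=\{r:\ r_0+2(r_1+\dots+r_n)=0\}.$$

Let $\theta$ in (4.3) vary near $\theta_0$. By Lemma 2.2(ii), (4.1) and (4.2), $\Psi(K_0+\varepsilon K_1)$ extends smoothly to $\varepsilon=0$, with value $(\nu'A\nu,\ R_{E(\theta)}(H))$.

At $\theta_0$, the entry $E_{jj}$ is half the sum of the diagonal entries of $A$ over star $j$. Thus $E(\theta_0)$ is generic and traceless, and Lemma 4.1 gives a regular zero $H_0$ of $R_{E(\theta_0)}$. As in that lemma, $(\theta_0,H_0)$ is a regular zero of the extended map at $\varepsilon=0$, and it persists for small $\varepsilon\ne0$. So $\Psi$ has a regular zero $K_*\in\mathcal K(G)$.

For $(K,\beta)$ near $(K_*,0)$, the eigenvalues of $K+\beta A$ are smooth. One is real, the others form conjugate pairs, and their sum is zero. Their real parts divided by $\beta$ define a map into $\mathcal Z$ that extends smoothly to $\beta=0$ with value $\Psi(K)$. This map therefore has a zero $K\in\mathcal K(G)$ for some $\beta>0$. The spectrum of $A+K/\beta$ is then purely imaginary. □

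REMARK 4.1. A tree with at least three vertices is not factor-critical. So the shift for even $m$, and the circulant for odd $m$, have the fewest edges that (i) allows.

For the remaining graphs, the null vectors in Lemma 2.3 limit the rate. When $D$ is diagonal and the drift is strong, they are the only obstruction.

THEOREM 4.2. *Let $G$ be connected and $D=\operatorname{diag}(d)$. Then $\Lambda_\infty(G,D)$ is the least $r$ such that*

$$\delta(\{v:d_v>r\})=0\quad\text{and}\quad mr-\operatorname{tr}D\ge\int_{-\infty}^r\delta(\{v:d_v<t\})\,dt. \tag{4.4}$$

PROOF. The set of such $r$ is closed. Let $K\in\mathcal K(G)$, let $\xi_1,\dots,\xi_m$ be the limits of the real parts of the eigenvalues of $D+\alpha K$, and let $r=\max\xi_j$. By (2.2), no null vector of $K$ is supported on $\{v:d_v>r\}$. Lemma 2.3 gives the first condition.

The eigenvalues of the compression of $D$ to $\ker K$ are among the $\xi_j$. By Lemma 2.3 and the minimax principle, at least $\delta(\{v:d_v<t\})$ of them are less than $t$. The second condition follows from

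$$mr-\operatorname{tr}D=\sum_j(r-\xi_j)=\int_{-\infty}^r\#\{j:\xi_j<t\}\,dt.$$

Conversely, let $r$ satisfy (4.4). The vertex sets that can be covered by a matching are the independent sets of a matroid, whose bases are the vertex sets of maximum matchings [Edmonds and Fulkerson (1965)]. The rank of a set $U$ is $|U|-\delta(U)$. Choose a basis greedily in increasing order of $d_v$. This gives a maximum matching $M_1$, with $n$ edges say, whose uncovered set $Q$ satisfies

$$\#\{v\in Q:d_v<t\}=\delta(\{v:d_v<t\})\quad\text{for all }t. \tag{4.5}$$

By the first condition, some maximum matching $M_2$ covers $\{v:d_v>r\}$.

Each $v\in Q$ with $d_v>r$ is an end of a path component of the symmetric difference of $M_1$ and $M_2$. Since $M_1$ is maximum, this path has even length. Its other end $w$ is covered by $M_1$ and not by $M_2$, so $d_w\le r$. These paths are disjoint. Split each at level $r$, and keep the edges of $M_1$ outside them. We obtain $n$ disjoint stars.

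The vertices still uncovered are the $v\in Q$ with $d_v\le r$. Each has a neighbor, which is not in $Q$ because $M_1$ is maximum. Attach $v$ to one such neighbor. The $n$ enlarged pieces are still stars, since two disjoint edges in one of them would give a matching with $n+1$ edges. Let the $u_j$ vanish at the attached vertices.

Now $\mathcal N$ is spanned by the vectors $\nu$ of the split paths and the $e_v$ of the attached vertices. Their supports are disjoint, so $D_{\mathcal N}$ has the eigenvalues $\min(d_v,r)$, $v\in Q$. Thus $\lambda_M(D_{\mathcal N})\le r$. By (4.5) and (4.4),

$$(m-2n)r-\operatorname{tr}D_{\mathcal N}=\sum_{v\in Q}(r-d_v)_+\le mr-\operatorname{tr}D .$$

This says that $\operatorname{tr}D-\operatorname{tr}D_{\mathcal N}\le2nr$, and Lemma 4.2 gives $\Lambda_\infty(G,D)\le r$. □

For the shift drift the answer also holds at finite strength.

COROLLARY 4.1. *Let $D=\operatorname{diag}(d)$, in any order. For even $m$, the infimum of $\lambda_M(D+SD)$ over weighted shifts is $\tau$. For odd $m$ it is*

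$$\max\Big\{\tau,\ a,\ \frac{\operatorname{tr}D-b}{m-1}\Big\},$$

*where $a$ and $b$ are the least and the greatest of $d_1,d_3,\dots,d_m$.*

PROOF. The signs of the weights do not affect the spectrum, so the infimum is $\Lambda$ for the path. Theorem 4.1 settles the even case. Let $m=2n+1$. Then $\delta(U)=1$ if $U$ contains all odd vertices, and $\delta(U)=0$ otherwise. By Theorem 4.2 the displayed number is $\Lambda_\infty$.

It remains to bound $\Lambda$ from below. With $J=\operatorname{diag}(1,-1,\dots,1)$, the matrix $J(D+K-tI)$ is symmetric. For $t<a$ it is positive-definite on the $n+1$ odd coordinates, while for large $t$ it has only $n$ positive eigenvalues. It is singular in between, so $D+K$ has a real eigenvalue at least $a$. Counting negative eigenvalues for $t>b$ and for $t\to-\infty$ likewise gives a real eigenvalue at most $b$. The other $m-1$ eigenvalues then have mean real part at least $(\operatorname{tr}D-b)/(m-1)$. □

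**5. Patterns in the original coordinates.** For nondiagonal $D$, Theorem 4.1 makes $K$ sparse in (2.1), but $S=-PKP'$ may be full. We now impose the pattern on $S$ itself.

THEOREM 5.1. *Let $m\ge3$, and suppose that*

$$\inf_{S\in\mathcal K(G)}\lambda_M(D+SD)=\frac1m\operatorname{tr}D\quad\text{for every negative-definite }D. \tag{5.1}$$

*Then $G$ has a subgraph of minimum degree at least $m/2$, and hence more than $m^2/8$ edges. On the other hand, (5.1) holds for the graph whose edges are the pairs $jl$ with $j+l\le m+2$. This graph has fewer than $m^2/4+m/2$ edges.*

PROOF. The last graph has $\lfloor m^2/4\rfloor+\lceil m/2\rceil-1$ edges. It contains the Hamiltonian cycle $1,m,2,m-1,\dots$, so Theorem 4.1 applies to it. Take $P$ upper triangular in (2.1). Then $S_{jl}$ involves only the $K_{ab}$ with $a\ge j$ and $b\ge l$. Thus $K\in\mathcal K(G)$ implies $S\in\mathcal K(G)$, and (5.1) follows.

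For the first assertion, let $k$ be the largest integer below $m/2$, and suppose that every subgraph of $G$ has a vertex of degree at most $k$. Let $Z$ be an $m\times k$ Vandermonde matrix with distinct nodes, and let $\Pi$ be the orthogonal projection onto its column space. A nonzero $S\in\mathcal K(G)$ has a row with between $1$ and $k$ nonzero entries. Any $k$ rows of $Z$ are independent, so $SZ\ne0$. By compactness, $\|S\Pi\|\ge c\|S\|$ on $\mathcal K(G)$ for some $c>0$, in the operator norm.

Put $\Pi^\perp=I-\Pi$ and $D_\varepsilon=-\Pi-\varepsilon^2\Pi^\perp$ for $0<\varepsilon<1$. In (2.1) take $P^{-1}=\Pi+\varepsilon\Pi^\perp$, so that $A=D_\varepsilon$. Then $\|K\|\ge\|K\Pi\|\ge c\varepsilon\|S\|$, and so

$$\|\Pi^\perp K\Pi^\perp\|\le\varepsilon^2\|S\|\le(\varepsilon/c)\|K\|. \tag{5.2}$$

By (5.1) there are such matrices $K_\varepsilon$ with $\lambda_M(D_\varepsilon+K_\varepsilon)\le\operatorname{tr}D_\varepsilon/m+\varepsilon$. The real parts of the eigenvalues sum to $\operatorname{tr}D_\varepsilon$, so all of them tend to $-k/m$ as $\varepsilon\to0$.

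Suppose that a subsequence of $K_\varepsilon$ converges to $K$. By (5.2), $K$ maps the range of $\Pi^\perp$ into the range of $\Pi$, which has smaller dimension. So $-\Pi+K$ has the eigenvalue $0$, a contradiction.

Hence $\|K_\varepsilon\|\to\infty$. Along a subsequence, $(D_\varepsilon+K_\varepsilon)/\|K_\varepsilon\|$ tends to a skew symmetric $K$ with $\|K\|=1$ and $\Pi^\perp K\Pi^\perp=0$. Choose eigenvalues $\lambda_\varepsilon$ of $D_\varepsilon+K_\varepsilon$ with $\lambda_\varepsilon/\|K_\varepsilon\|\to i$, and unit eigenvectors $w_\varepsilon$ tending, along a further subsequence, to $w$. Since $\operatorname{Re}\lambda_\varepsilon=\langle D_\varepsilon w_\varepsilon,w_\varepsilon\rangle$, we have $|\Pi w|^2=k/m<1/2$. But $Kw=iw$ gives $|\Pi^\perp w|=|\Pi^\perp K\Pi w|\le|\Pi w|$, again a contradiction. □

We end with the lattice Laplacian discussed by Hwang, Hwang-Ma and Sheu, for which nearest-neighbor couplings suffice. On an $L\times L$ box with zero boundary values, $D=-4I+N$, where $N$ is the adjacency matrix. Let $J$ be the diagonal matrix of checkerboard signs. Since $JN=-NJ$, the matrix $S=\alpha JN$ is skew symmetric.

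As in Young's (1954) analysis of overrelaxation, pair each eigenvector $\varphi$ of $N$ having eigenvalue $\mu>0$ with $J\varphi$. Their span is invariant under $D+SD$, which there has trace $-8$ and determinant

$$(1+\alpha^2\mu^2)(16-\mu^2)=16+\mu^2\big(\alpha^2(16-\mu^2)-1\big).$$

Both eigenvalues have real part $-4$ when this is at least $16$. On $\ker N$ the drift is $-4I$. Since $\mu\le4\cos(\pi/(L+1))$, the optimal rate $-4$ is attained whenever $4\alpha\sin(\pi/(L+1))\ge1$.
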